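# What a Sparse Sample Reveals About the Topology of a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that two closed $d$-manifolds, $d\ge2$, have the same Euler characteristic, and that each embeds in a Euclidean space with reach at least $1$ and volume at most $V$. For every $\delta>0$ we embed them at random in $\mathbb R^k$, $k\ge\log V$, with reach at least $1$ and volume $O_{d,\delta}(V)$, so that $V^{1-\delta}$ uniform samples cannot tell them apart when $V$ is large. Conversely, the Euler characteristic per unit volume can be estimated with a power saving in the number of samples, in every ambient dimension. For samples that come with oriented tangent planes, the Pontryagin numbers join the Euler characteristic in both statements.

**Keywords** Sample complexity · Topological inference · Euler characteristic · Cutting and pasting · Cluster expansion

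**Mathematics Subject Classification** Primary 62R40 · 57R20 · Secondary 57R75 · 60D05

A closed submanifold of reach $1$ and volume $V$ is densely covered by $O(V\log V)$ random points, and these determine its homotopy type [18]. Weinberger [20] showed that, from dimension three on, there are exponentially many possible answers, and that in general the number of samples must be comparable to the volume. He concluded that one should compute invariants instead of whole spaces. He also proposed coarse tests, such as asking whether the Betti numbers per unit volume are large. This raises the question of which invariants are actually cheaper than the space.

The lower bounds in [1, 2, 20] do not settle this. They hide a small feature in an unsampled region, so they say little about an estimator that is allowed some error. One might expect gross differences to show up in a small sample, for example the difference between a $3$-sphere and a manifold with a handle in every unit of volume. Indeed, if one may explore a complex around chosen vertices, a bounded number of probes determines its rational Betti numbers per vertex to any fixed accuracy [6].

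We answer the question for samples that are smaller than the volume by a power, in high ambient dimension. Such a sample gives an estimate of the Euler characteristic. On the other hand, *any* two manifolds with the same Euler characteristic can be disguised as one another, at the cost of a constant factor in volume. In odd dimensions every manifold can be disguised as a sphere. The disguise preserves the diffeomorphism type, so it applies at once to homology, the fundamental group, simplicial volume and smooth structure.

The closest precedents are the theorems that single out the Euler characteristic and characteristic numbers among invariants given by local formulas [11, 16] or by cut-and-paste relations [13]. Here the invariant need not be additive, and the estimator need not be local. The proof first gives the two manifolds almost the same supply of local patterns, with a linear bound on their number. (For manifolds with prescribed local patterns, see also [10].) It then erases their large-scale geometry by a random embedding, in the tradition of [3, 12]. Matching local counts is a known source of sampling lower bounds for the number of components of a graph [14]. The use of cluster expansions to pass from local counts to a global quantity is familiar from [4].

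Section 1 contains the statements, Sect. 2 the proofs, and Sect. 3 some comments on their scope.

## 1 Statement of Results

Fix $d\ge2$. Manifolds are smooth and $d$-dimensional. They are closed unless we say otherwise, and need not be connected. The letters $C,c$ denote positive constants depending only on $d$, and $C_\delta$ may also depend on $\delta$.

Let $\mathcal M(k,W)$ be the set of nonempty submanifolds of $\mathbb R^k$ with reach at least $1$ and volume at most $W$. A manifold has *size at most $V$* if it is diffeomorphic to a member of $\mathcal M(k,V)$ for some $k$. A *sample* consists of independent points drawn from the normalized volume measure. To sample from a random manifold, one first draws the manifold and then the points.

### 1.1 Problem 1: Telling Two Manifolds Apart

**Theorem 1.1** *There is a constant $C$ with the following property. Let $V,k\ge C$, and let $m$ be an integer with $1\le m\le\log V$. Suppose that $M_0$ and $M_1$ have size at most $V$ and that $\chi(M_0)=\chi(M_1)$. Then there are random manifolds*
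$$M_0',M_1'\in\mathcal M\big(k,\;Cm^dV^{1+C/k}\big),$$
*with $M_b'$ always diffeomorphic to $M_b$, such that for every $n$ the laws of $n$-point samples from $M'_0$ and $M'_1$ are at total variation distance at most*
$$C(p+Vp^m),\qquad\text{where } p=(n+\log V)\,V^{-1+C/k}.$$
*This remains true if each point is reported together with its tangent plane.*

Say that a test *distinguishes $M_0$ from $M_1$ in $\mathcal M(k,W)$* if, on every member of $\mathcal M(k,W)$ diffeomorphic to one of them, it names the right one with probability at least $2/3$.

**Corollary 1.2** *Let $M_0,M_1$ have size at most $V$ and equal Euler characteristics, and let $k\ge\log V$.*

(a) *For $0<\delta<1$ and $V\ge C_\delta$, no test using $V^{1-\delta}$ samples distinguishes them in $\mathcal M(k,C_\delta V)$.*

(b) *For $V\ge C$, no test using $cV$ samples distinguishes them in $\mathcal M(k,CV(\log V)^d)$.*

The manifolds here may differ by as much as their size allows. For instance, $M_0$ may be $S^3$ and $M_1$ a connected sum of $cV$ copies of $S^1\times S^2$. In the setting of (b), deciding between the two given answers costs as much as recovering an unknown manifold, up to logarithmic factors.

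### 1.2 Problem 2: Estimating Invariants

The hypothesis on the Euler characteristic cannot be dropped.

**Theorem 1.3** *Let $\delta_d=1/(15d^2)$. For every $W\ge C$ and every $k$ there is an estimator which, from $\lceil W^{1-\delta_d}\rceil$ samples of any $M\in\mathcal M(k,W)$, returns $\chi(M)$ to within $W^{1-\delta_d}$ with probability at least $1-CW^{-1/15}$.*

In the next statement, estimators are required to succeed with probability at least $2/3$. An invariant is *additive* if it adds under disjoint union.

**Corollary 1.4** *Let $J$ be any real-valued diffeomorphism invariant and let $0<\delta<1$. Let $M_0,M_1$ have equal Euler characteristics and size at most $V$, with $V$ sufficiently large.*

(a) *Suppose that, for all large $W$, the invariant $J$ can be estimated on $\mathcal M(\lceil\log W\rceil,W)$ to within $E(W)$ from $W^{1-\delta}$ samples. Then $|J(M_0)-J(M_1)|\le 2E(C_\delta V)$.*

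(b) *Suppose that, for one fixed $k\ge C/\delta$ and all large $W$, it can be estimated on $\mathcal M(k,W)$ to within $W^{1-\delta}$ from $W^{1-\delta}$ samples. Then $|J(M_0)-J(M_1)|\le C_\delta V^{1-\delta/2}$.*

(c) *An additive invariant satisfies the hypothesis of* (a), *for some $\delta$ and some $E(W)=o(W)$, if and only if it is a constant multiple of $\chi$.*

Thus an invariant that can be estimated with a power saving is a function of $\chi$, up to the error of estimation. Parts (a) and (b) only require the estimator to work on manifolds diffeomorphic to $M_0$ or $M_1$. They therefore also apply under a promise such as connectedness or simple connectivity.

### 1.3 Problem 3: Oriented Data

**Theorem 1.5** *Suppose that manifolds are oriented, that diffeomorphisms preserve orientation, and that each sample point is reported with its oriented tangent plane. Then Theorem 1.1 and Corollaries 1.2 and 1.4(a),(b) hold for pairs with the same Euler characteristic and the same Pontryagin numbers. Theorem 1.3 holds for each Pontryagin number. The additive invariants in Corollary 1.4(c) are exactly the linear combinations of $\chi$ and the Pontryagin numbers.*

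## 2 Proofs

Write $B(r)$ for the closed ball of radius $r$ about the origin of $\mathbb R^d$. We use two standard facts about reach.

**(R1)** A closed submanifold $M$ has reach at least $\tau$ if and only if $\operatorname{dist}(y-x,T_xM)\le|y-x|^2/2\tau$ for all $x,y\in M$ [7, Theorem 4.18].

**(R2)** There are constants $\rho_0,C_0$, independent of the ambient dimension, with the following property. If $M$ has reach at least $1$ and $x\in M$, there is a smooth map $F$ from the ball of radius $\rho_0$ in $T_xM$ to the normal space, with $F(0)=0$, $DF(0)=0$ and $\|D^2F\|\le C_0$. Its graph $\{x+z+F(z)\}$ lies in $M$ and contains every point of $M$ within distance $\rho_0$ of $x$. See [18, Sects. 5, 6] and [8].

### 2.1 Local Types

A *chart* is a smooth embedding $\theta:B(3)\to M$, with inverse denoted by $\varphi$. Its *core* is the image of the open unit ball. An *atlas* is a locally finite family of charts whose cores cover $M$.

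The *type* of a chart $\theta_i$ in an atlas is the multiset of the partially defined maps $\varphi_j\circ\theta_i$, with one entry for each chart $\theta_j$ whose image meets that of $\theta_i$. The *census* $u(\alpha)$ of a finite atlas $\alpha$ is the sum of the types of its charts, taken in the free abelian group on all types. We give this group the $\ell^1$ norm.

Call an atlas *fine* if, for some metric on $M$ and some $\rho>0$, every chart has diameter at most $\rho$ and every set of diameter at most $5\rho$ lies in the interior of a smoothly embedded ball.

**Lemma 2.1** *There is a finite set $\mathcal T$ of types such that every manifold of size at most $V$ has a fine atlas with at most $CV$ charts, all of whose types lie in $\mathcal T$.*

*Proof* Embed $M$ with reach at least $1$ and volume at most $V$. Fix a small constant $\epsilon$ and a maximal $\epsilon$-separated set $\{p_i\}\subset M$. Let $\varphi_i^0(x)$ be $\epsilon^{-1}$ times the projection of $x-p_i$ to $T_{p_i}M\cong\mathbb R^d$. Let $U_i$ be the part of the graph in (R2) on which $|\varphi_i^0|\le10$.

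By (R2) and volume comparison, there are at most $CV$ indices, and each $U_i$ meets at most $C$ others. Every point has $|\varphi_i^0|\le1$ for some $i$, and the coordinate changes are bounded in $C^2$. Color the indices with $q$ colors, where $q$ depends only on $d$, so that sets $U_i$ of the same color are disjoint.

Fix a cutoff $\psi$ equal to $1$ on $B(8)$ and supported in $B(9)$. Define $f_i:M\to\mathbb R\times\mathbb R^d$ by
$$f_i=\big(\psi(\varphi_i^0),\ \psi(\varphi_i^0)\,\varphi_i^0\big)$$
on $U_i$, and by zero elsewhere. If $f=(a,b)$ is sufficiently $C^1$-close to $f_i$, then $b/a$ maps the set $\{a>1/2,\ |b|\le7a\}$ diffeomorphically onto $B(7)$. This set lies in $U_i$ and contains $\{|\varphi^0_i|\le1\}$, and on it $b/a$ is $C^1$-close to $\varphi_i^0$.

We choose such an $f$ for each $i$, one color at a time, and put $\varphi_i=b/a$. Let $r_t=7-t/q$. After $t$ colors we require two things. The new coordinates are bounded in $C^2$ in terms of the old ones. Also, the coordinate changes between their restrictions to radius $r_t$ belong to a finite set depending only on $d$.

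Let $i$ have color $t+1$, and let $l_1,l_2,\dots$ be the indices of earlier colors for which $U_l$ meets $U_i$. Fix a cutoff $\omega$ equal to $1$ on $B(r_{t+1})$ and supported in the interior of $B(r_t)$. Put
$$\omega_j=\omega\circ\varphi_{l_j},\qquad \rho_j=\omega_j\prod_{j'<j}(1-\omega_{j'}).$$
The maps $f_i\circ\varphi_{l_j}^{-1}$ are bounded in $C^2$. By Arzelà–Ascoli, each can be approximated in $C^1$, to the fixed accuracy we need, by a member $h_j$ of a fixed finite set of smooth maps on $B(7)$. Put
$$f=f_i+\sum_j\rho_j\,(h_j\circ\varphi_{l_j}-f_i).$$
This is $C^1$-close to $f_i$ and bounded in $C^2$, so it defines $\varphi_i$.

Let $l$ be one of the $l_j$. Where $|\varphi_l|\le r_{t+1}$ we have $\sum\rho_j=1$, and hence $f=\sum\rho_j\,h_j\circ\varphi_{l_j}$. In the coordinate $\varphi_l$, this expression is built from $\omega$, the $h_j$ and the coordinate changes of stage $t$. It is therefore one of finitely many maps. It determines the coordinate change between $l$ and $i$, including its domain. This completes the induction.

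Finally, restrict all coordinates to radius $6$ and divide them by $2$. Every point had $|\varphi_i|<2$ for some $i$, so the cores cover. There are finitely many possible coordinate changes and boundedly many neighbors, so there are finitely many possible types. The charts have diameter $O(\epsilon)$, so the atlas is fine by (R2). ∎

### 2.2 Matching the Local Types

Regard $Z=\mathbb R^d\setminus\{0\}$ as a cylinder with height $h(x)=-\log|x|$. Fix an atlas $\sigma$ on $Z$ that is invariant under $x\mapsto x/e$ and in which the height varies by at most $1/10$ on each chart.

A *bead of length $\ell$*, for a positive integer $\ell$, is an atlas on $Z$ obtained from $\sigma$ by deleting and adding finitely many charts contained in $\{1<h<\ell-1\}$. Its census $u(\beta)$ is the sum of the types of those charts whose centers have height in $[0,\ell)$. Beads can be placed end to end, and their censuses then add. Let $\mathcal D$ be the subgroup generated by the censuses of beads. Each element of $\mathcal D$ has the form $u(\beta)-u(\beta')$.

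**Lemma 2.2** *The class of $u(\alpha)$ modulo $\mathcal D$ is the same for all fine atlases $\alpha$ on $M$.*

*Proof* Given fine atlases $\alpha,\alpha'$, choose $\alpha''$ with charts so small that $\alpha\cup\alpha''$ and $\alpha'\cup\alpha''$ are fine. This reduces the lemma to adding one chart $\theta$ to $\alpha$, where $\alpha\cup\{\theta\}$ is fine.

Let $K$ be the union of $\theta$ and the charts that meet it. The change of census is determined by $\theta$ and the charts of $\alpha$ that meet $K$. All of these lie in the interior of an embedded ball, and their cores cover $K$ even without $\theta$.

Copy this ball into $\{2<h<3\}\subset Z$. Delete from $\sigma$ the charts that meet the ball, and add the copied charts of $\alpha$. The set left uncovered is compact and misses $K$. Cover it by cores of small charts that miss $K$. The result is a bead $\beta$ of length $5$, and
$$u(\alpha\cup\{\theta\})-u(\alpha)=u(\beta\cup\{\theta\})-u(\beta)\in\mathcal D.\qquad∎$$

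Denote this class by $[M]$. It is an additive diffeomorphism invariant. The next argument is the classical one for cut-and-paste invariants; compare [13].

**Lemma 2.3** *If $\chi(M_0)=\chi(M_1)$, then $4([M_0]-[M_1])=0$.*

*Proof* Let $X,X',Y,Y'$ be compact manifolds whose boundaries are identified with $\Sigma$. We claim that
$$[X\cup Y']-[X\cup Y]=[X'\cup Y']-[X'\cup Y].\tag{1}$$
Use one family of charts to cover a bicollar of $\Sigma$ in all four manifolds. For each of the four pieces, use one further family, kept away from $\Sigma$, to cover the rest of that piece. Take the charts small enough that all four atlases are fine and that no collar chart meets further charts from both sides. The type of each chart then depends on at most one of the two pieces. So (1) holds already for the censuses.

By (1), replacing $S^{j-1}\times D^{d+1-j}$ by $D^j\times S^{d-j}$ changes $[M]$ by an element $s_j$ that depends only on $j$, for $0\le j\le d+1$. We have $s_0=[S^d]$ and $s_{d+1}=-[S^d]$. A cancelling pair of handles gives $s_j+s_{j+1}=0$. Hence $s_j=(-1)^j[S^d]$, and $2[S^d]=0$ if $d$ is odd.

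The manifolds $M_0\sqcup M_0$ and $M_1\sqcup M_1$ are both boundaries, so they are cobordant. Choose a handle decomposition of a cobordism, and let $\nu$ be the alternating sum of the numbers of handles. Then
$$2[M_1]-2[M_0]=\nu\,[S^d].$$
If $d$ is odd, multiply by $2$. If $d$ is even, the same computation for $\chi$, which also satisfies (1), gives $0=2\nu$. ∎

**Proposition 2.4** *There is a finite set $\mathcal T'$ of types with the following property. If $V\ge1$, and $M_0,M_1$ have size at most $V$ and equal Euler characteristics, then they have atlases $\alpha_0',\alpha_1'$ with types in $\mathcal T'$, each with between $V$ and $CV$ charts, such that*
$$\|u(\alpha_0')-u(\alpha_1')\|\le C.$$

*Proof* We first explain how to insert a string of beads, of total length $L$, into an atlas $\alpha$ given by Lemma 2.1. Choose a chart $\theta$. By a dilation, identify its core with the region $\{h>-2\}$, where the origin has height $+\infty$. Delete all charts that meet the closure of this core. Then add three families of charts.

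1. The charts of the concatenated beads, placed between heights $0$ and $L$, that meet $\{-1\le h\le L+1\}$.
2. Finitely many charts that lie in the union of the deleted charts and miss $\{h\ge-1/2\}$. Their cores are to cover the closed cores of the deleted charts outside $\{h>-1\}$.
3. Finitely many charts in $\{h>L+1/2\}$ whose cores cover $\{h\ge L+1\}$.

The third family can be taken to be a dilate of a fixed family. The second can be chosen to depend only on how the deleted charts overlap, and there are finitely many possibilities for this. We obtain a new atlas $\alpha'$ on the same manifold, with
$$u(\alpha')=u(\alpha)+\sum u(\beta)+O(1),\tag{2}$$
where the sum is over the inserted beads. If these beads come from a fixed finite list, then the types in $\alpha'$ lie in a fixed finite set.

Now consider
$$\Lambda=\{z\in\mathbb Z^{\mathcal T}:4z\in\mathcal D\}.$$
This is a subgroup of a free abelian group of finite rank. Fix a basis $z_1,\dots,z_r$, and beads with $4z_i=u(\beta_i)-u(\beta_i')$. These choices depend only on $d$.

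Let $\alpha_0,\alpha_1$ be atlases from Lemma 2.1. By Lemma 2.3, the difference $u(\alpha_0)-u(\alpha_1)$ lies in $\Lambda$. Its norm is at most $CV$, so it equals $\sum a_iz_i$ with $|a_i|\le CV$. Put $b_i=\lfloor a_i/4\rfloor$.

If $b_i\ge0$, insert $b_i$ copies of $\beta_i'$ into $\alpha_0$ and $b_i$ copies of $\beta_i$ into $\alpha_1$. If $b_i<0$, insert $|b_i|$ copies with the roles of the two beads exchanged. Also insert $\lceil V\rceil$ unmodified beads of length $1$ into each atlas. We do this with one string on each manifold. By (2), the new censuses differ by $\sum(a_i-4b_i)z_i+O(1)=O(1)$. ∎

### 2.3 Random Embeddings

Let $M$ be either manifold, with the atlas of Proposition 2.4. Let $R\ge C$ be a scale. It will be a constant multiple of $m$, and the constants in this subsection do not depend on it.

A *cell* is a pair $\xi=(i,a)$, where $i$ indexes a chart and $a\in\mathbb Z^d$ satisfies $|a|\le R+\sqrt d$. The set $I$ of cells has at most $CR^dV$ elements, and we may assume $|I|\le V^2$. Put $z_\xi=R\varphi_i-a$. The *footprint* of $\xi$ is the set $\{|z_\xi|\le3\sqrt d\}$, which lies in $\theta_i(B(3/2))$. Every point of $M$ satisfies $|z_\xi|\le\sqrt d/2$ for some cell $\xi$.

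There are only finitely many possible coordinate changes, so their first two derivatives are bounded. This gives:

**(F)** If a footprint meets $\theta_i(B(2))$, then it lies in the chart $\theta_i$ and has diameter at most $C/R$ in the coordinate $\varphi_i$.

In particular, each footprint meets at most $C$ others.

Fix a cutoff $\psi$ equal to $1$ on $B(2\sqrt d)$ and supported in $B(3\sqrt d)$. Define
$$g_\xi=\big(\psi(z_\xi),\ \psi(z_\xi)z_\xi\big),\qquad \Phi=(g_\xi)_{\xi\in I}:M\to\mathbb R^{(d+1)|I|}.$$
On any footprint, $\Phi$ has boundedly many nonzero components. Its first two derivatives in the coordinate $z_\xi$ are bounded there.

**Lemma 2.5** *The map $\Phi$ is an embedding, and its image $N$ has reach at least $c$. If $\mu$ is the induced volume measure on $M$, then each footprint has measure at most $C$, and $cR^dV\le\mu(M)\le CR^dV$.*

*Proof* Given $x$, choose $\xi$ with $|z_\xi(x)|\le\sqrt d/2$. Near $x$ we have $g_\xi=(1,z_\xi)$, so $\Phi$ is an immersion.

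Suppose that $t=|\Phi(y)-\Phi(x)|$ is less than a small constant. Then $g_\xi(y)$ is close to $(1,z_\xi(x))$. Dividing its second component by its first shows that $|z_\xi(y)|\le2\sqrt d$. Hence $g_\xi(y)=(1,z_\xi(y))$ and $|z_\xi(y)-z_\xi(x)|\le t$. This proves injectivity, and Taylor's formula gives
$$\operatorname{dist}\big(\Phi(y)-\Phi(x),\,T_{\Phi(x)}N\big)\le Ct^2.\tag{3}$$
For larger $t$, inequality (3) is trivial. Now (R1) gives the bound on the reach.

The upper bounds on volume follow from the derivative bounds. On the core of $\theta_i$, the induced metric dominates the Euclidean metric of the coordinate $R\varphi_i$. So each core has measure at least $cR^d$. There are at least $V$ cores, and their overlap is bounded. ∎

Let $G:\mathbb R^{(d+1)|I|}\to\mathbb R^k$ have independent Gaussian entries of mean $0$ and variance $1/k$. For each pair of cells, consider the coordinate subspace belonging to all cells whose footprints meet one of the two footprints. There are at most $V^4$ such subspaces, each of dimension at most a constant $s$. For any $x,y\in N$, one of them contains $x$, $y$ and $T_xN$.

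Take $k\ge2s$, and consider the restriction of $G$ to one of these subspaces. Its largest singular value is at most $\sqrt s$ times the largest norm of a column. Its smallest singular value is at least $s^{-1/2}$ times the least distance from a column to the span of the others. After multiplication by $k$, the squares of these norms and distances are chi-squared variables with between $k/2$ and $k$ degrees of freedom. The usual tail bounds show that, for $C\eta\le1$, some singular value falls outside $[\eta,1/\eta]$ with probability at most $2s(C\eta)^{k/2}$.

Set $\eta=cV^{-10/k}$. Call $G$ *good* if its singular values on all these subspaces lie in $[\eta,1/\eta]$. A union bound shows that $G$ is good with probability at least $1-C/V$.

If $G$ is good, it embeds $N$, and its Jacobian $j_G$ along $N$ lies in $[\eta^d,\eta^{-d}]$. By (3) and (R1), the reach of $G(N)$ is at least $c\eta^3$. Condition on $G$ being good, and define
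$$M'=C\eta^{-3}\,G(N),$$
with the same dilation factor for both manifolds. Then $M'$ is diffeomorphic to $M$ and has reach at least $1$. Its volume is at most
$$C\eta^{-4d}\mu(M)\le CR^dV^{1+40d/k}.\tag{4}$$

### 2.4 Comparing the Samples

In this subsection $G$ is not conditioned to be good. Take a Poisson process of intensity $\lambda\mu$ on $M$, independent of $G$. Retain each point $x$ with probability $\min(1,\eta^dj_G(x))$. For each retained point, report $G\Phi(x)$ and the image of the tangent plane. Let $\mathcal L$ be the law of the resulting finite multiset.

Finite signed measures on the space of finite multisets form a commutative Banach algebra. The product is convolution with respect to union, and the norm is total variation. We shall compute a logarithm of $\mathcal L$ in this algebra.

Assign each Poisson point to a uniformly chosen cell whose footprint contains it. This splits the process into independent processes $\Pi_\xi$, each nonempty with probability at most $C\lambda$. Join two cells by an edge if their footprints both meet a common footprint. The resulting graph has degree at most $C$.

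For $A\subset I$, let $\mathcal L(A)$ be the law of the report when only the $\Pi_\xi$ with $\xi\in A$ are used. If no edge joins two disjoint sets $A$ and $A'$, then their reports use disjoint sets of columns of $G$. Hence $\mathcal L(A\cup A')=\mathcal L(A)\mathcal L(A')$. Put
$$w(A)=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\,\mathcal L(A').$$
Then $w(A)$ is the product of the values of $w$ on the connected components of $A$. Möbius inversion gives
$$\mathcal L=\sum_{A\subset I}\ \prod_{\gamma\text{ a component of }A}w(\gamma).\tag{5}$$
Condition on the processes $\Pi_\xi$. If one of them with $\xi\in A$ is empty, the terms in the definition of $w(A)$ cancel in pairs. Therefore
$$\|w(A)\|\le(C\lambda)^{|A|}.\tag{6}$$

We use the following form of the cluster expansion theorem ([15]; see also [9, Chap. 5]).

> Regard the right side of (5) as a polynomial in commuting variables $w(\gamma)$, indexed by the nonempty connected vertex sets of a finite graph. Write its formal logarithm as $\sum_Xt(X)w^X$, where $X$ runs over nonempty multisets of such sets. The coefficient $t(X)$ depends only on which members of $X$ are equal, intersecting or adjacent. It vanishes unless $\bigcup X$ is connected. There is an $\epsilon_0>0$, depending only on the maximum degree, such that for every vertex $\xi$,
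> $$\sum_{X:\ \xi\in\bigcup X}|t(X)|\,\epsilon_0^{\|X\|}\le1,\qquad\text{where }\|X\|=\sum_{\gamma\in X}|\gamma|.$$

Put $y=C\lambda/\epsilon_0$, with $C$ as in (6), and suppose that $y\le1$. The series then converges absolutely in our Banach algebra. So $\mathcal L=\exp\mathcal K$, where $\mathcal K=\sum_X t(X)w^X$. The terms with $\|X\|\ge m$ have total norm at most $|I|y^m$.

Divide each remaining term equally among the cells of $\bigcup X$. Let $\mathcal K_i$ be the total received by the cells of the chart $\theta_i$. Then $\|\mathcal K_i\|\le CR^dy$.

*If $R\ge Cm$, then $\mathcal K_i$ depends only on the type of $\theta_i$.* To see this, note that by (F) every cell within graph distance $m$ of a cell of $\theta_i$ has its footprint in $\theta_i(B(2))$. The type of $\theta_i$ determines these footprints and the functions $g_\xi$ in the coordinate $\varphi_i$, up to relabelling the neighboring charts. It therefore determines the relevant part of the graph, the measure $\mu$ there, and the intensities of the relevant $\Pi_\xi$. Relabelling does not change the law of the columns of $G$. Hence the type determines every term that contributes to $\mathcal K_i$.

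Apply this to $M_0$ and $M_1$, with the same $R,\eta,\lambda$. By Proposition 2.4, all but boundedly many of the $\mathcal K_i$ cancel. The two logarithms therefore satisfy
$$\|\mathcal K^{(0)}-\mathcal K^{(1)}\|\le CR^dy+CR^dVy^m.\tag{7}$$
Since $\mathcal L^{(1)}$ is a probability measure,
$$\|\mathcal L^{(0)}-\mathcal L^{(1)}\|\le\exp\|\mathcal K^{(0)}-\mathcal K^{(1)}\|-1.\tag{8}$$

*Proof of Theorem 1.1* Put $p_0=(n+\log V)V^{-1+20d/k}$. We may assume $p_0\le p\le1$. Take $\lambda=C_1p_0/R^d$, with $C_1$ so large that
$$\lambda\eta^{2d}\mu(M)\ge8(n+\log V).$$
This is possible by Lemma 2.5, with $C_1$ independent of $R$.

Next take $R=C_2m$, with $C_2$ large enough for all the earlier requirements and for $y\le e^{-d}p_0$. This choice does not depend on $n$, and (4) gives the stated bound on the volume. Since $m^d\le e^{dm}$, estimates (7) and (8) give
$$\|\mathcal L^{(0)}-\mathcal L^{(1)}\|\le C(p_0+Vp_0^m).$$
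(If the right side of (7) exceeds $1$, this bound is trivial.)

Given a good $G$, the reported points form a Poisson process on $G(N)$ whose intensity is a constant multiple of volume. Its mean is at least $8(n+\log V)$, so it has fewer than $n$ points with probability at most $1/V$. Choose $n$ of its points in random order, and apply the dilation defining $M'$. This procedure is the same for both manifolds. Its output has the law of an $n$-point sample from $M'$, with tangent planes, up to an error $C/V\le Cp_0$ in total variation. The theorem follows. ∎

### 2.5 The Euler Characteristic

*Proof of Theorem 1.3* We may assume that $d$ is even. The idea is to approximate the Gauss–Bonnet integral by a polynomial in local second moments.

To keep constants independent of $k$, we measure tensors in the projective norm. This is the infimum of $\sum|v_1|\cdots|v_j|$ over all expressions of the tensor as a sum of products $v_1\otimes\dots\otimes v_j$. For matrices it is the trace norm. A complete contraction of several tensors is bounded by the product of their norms.

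Let $\kappa(z)=\phi(|z|^2)\,z\otimes z$, where $\phi$ is smooth, nonnegative and vanishes on $[1,\infty)$. Normalize $\phi$ so that the integral of $\kappa$ over a $d$-plane through the origin is the projection to that plane. For small $r$ and $x\in\mathbb R^k$, put
$$A(x)=r^{-d}\int_M\kappa\Big(\frac{y-x}r\Big)\,dy,\qquad B_x(v)=\partial_vA(x).$$

Let $x\in M$, and let $P$ be the projection to $T_xM$. By (R2), the rescaled manifold $(M-x)/r$ is within $O(r)$ of $T_xM$ on the unit ball, and its volume element is $1+O(r^2)$. The function $\partial_v\kappa$ is odd, so its integral over $T_xM$ vanishes. Both $\kappa$ and $\partial_v\kappa$, for $|v|=1$, are Lipschitz with constants independent of $k$. It follows that
$$\|A-P\|\le Cr,\qquad\|B(v)\|\le C|v|\quad(v\in\mathbb R^k).\tag{9}$$

Let $Q$ be the spectral projection of $A$ for the eigenvalues above $1/2$. It is smooth along $M$, has rank $d$, and satisfies $\|Q-P\|\le Cr$. Its image is thus a vector bundle isomorphic to $TM$.

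For tangent $v$, put $S(v)=(1-Q)(\partial_vQ)Q$, and extend $S$ by zero on normal vectors. The projected connection on the image of $Q$ has curvature
$$\Omega(v,v')=S(v)^{T}S(v')-S(v')^{T}S(v).$$
Differentiating $AQ=QA$ in a tangent direction gives
$$(1-Q)B(v)Q=S(v)+S(v)(A-Q)-(A-Q)S(v).$$
Hence $\|S\|\le C$ and $S(v)=(1-Q)B(Pv)Q+O(r|v|)$. Put $a=\operatorname{tr}A/d=1+O(r)$, and define
$$\widehat S(v)=(a-A)\,B(Av)\,A.$$
By (9), we have $\|\widehat S-S\|\le Cr$ as tensors of order three.

Regard $\Omega$ as an element of $\Lambda^2\mathbb R^k\otimes\Lambda^2\mathbb R^k$. Let $e(S)$ be the trace of $\Omega^{d/2}\in\Lambda^d\mathbb R^k\otimes\Lambda^d\mathbb R^k$, with the Gauss–Bonnet normalization. This is a fixed linear combination of complete contractions of $S^{\otimes d}$. It equals the Euler density of our bundle multiplied by the cosine between the $d$-planes $\operatorname{im}P$ and $\operatorname{im}Q$, which is $1+O(r)$.

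Apply the Chern–Gauss–Bonnet formula for vector bundles [17, Appendix C], on the orientation cover if necessary. With $v_M=\operatorname{vol}M$, we get $|\chi(M)|\le Cv_M$ and
$$\int_Me(\widehat S(x))\,dx=\chi(M)+O(rv_M).\tag{10}$$

The integrand is homogeneous of degree $q=4d$ in $(A,B)$, and of degree $d$ in $B$. Substituting the integrals that define $A$ and $B$, we can write the left side of (10) as
$$\int_{M^{q+1}}H(x_0,\dots,x_q).$$
The kernel $H$ does not depend on $M$. It vanishes unless all $|x_j-x_0|\le r$, and $|H|\le Cr^{-d(q+1)}$.

Let $U$ be the average of $H$ over ordered $(q+1)$-tuples of distinct sample indices. Let $U_0$ be the average of $d^{-1}r^{-d}\operatorname{tr}\kappa((x_1-x_0)/r)$ over ordered pairs. Then
$$\mathbb E[v_M^qU]=\chi(M)/v_M+O(r),\qquad\mathbb E[v_MU_0]=1+O(r).$$

Two tuples with no index in common are independent. The proportion of pairs of tuples with exactly $j\ge1$ common indices is $O(n^{-j})$. For such a pair, both values of $H$ are nonzero with probability at most $C(r^d/v_M)^{2q+1-j}$. So, provided that $W\ge nr^d$,
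$$\operatorname{Var}(v_M^qU)\le Cr^{-d}\sum_{j=1}^{q+1}\frac{v_M^{j-1}}{(nr^d)^j}\le\frac{C}{Wr^d}\Big(\frac W{nr^d}\Big)^{q+1}.$$
The same calculation shows that $\operatorname{Var}(v_MU_0)$ obeys the same final bound.

Take $\delta=\delta_d$, $n=\lceil W^{1-\delta}\rceil$ and $r=W^{-2\delta}$. By Chebyshev's inequality, both statistics are within $r$ of their means except with probability
$$CW^{-1+(8d^2+8d+5)\delta}\le CW^{-1/15}.$$
When they are,
$$\frac U{U_0^{q+1}}=v_M\,\frac{v_M^qU}{(v_MU_0)^{q+1}}=\chi(M)+O(rW).$$
For large $W$, the error is at most $W^{1-\delta}$. ∎

### 2.6 The Remaining Statements

*Proof of Corollary 1.2* A test that distinguishes the two manifolds forces the total variation distance in Theorem 1.1 to be at least $1/3$. When $k\ge\log V$, the factor $V^{C/k}$ is bounded. For (a), take $m=\lceil3/\delta\rceil$; the distance is then at most $C_\delta V^{-\delta}$. For (b), take $m=\lfloor\log V\rfloor$; if $c$ is small and $V$ is large, then $Vp^m\le p$ and $p$ is as small as we wish. ∎

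*Proof of Corollary 1.4* If $|J(M_0)-J(M_1)|$ exceeds twice the error of an estimator, then that estimator distinguishes $M_0$ from $M_1$.

For (a), take $m=\lceil3/\delta\rceil$ and $W=C_\delta V$. With $n\le W^{1-\delta}$ we have $p\le C_\delta V^{-\delta}$, so the distance in Theorem 1.1 tends to zero.

For (b), let $C$ be the constant of Theorem 1.1 and suppose $k\ge4C/\delta$. Take $m=\lceil6/\delta\rceil$ and $W=C_\delta V^{1+C/k}$. Then $p\le C_\delta V^{-\delta/2}$, so the distance again tends to zero. Also $W^{1-\delta}\le C_\delta V^{1-\delta/2}$.

For (c), apply (a) to disjoint unions of $L$ copies of $M_0$ and of $M_1$. These have size $O(L)$, so $L|J(M_0)-J(M_1)|=o(L)$. Thus $J$ is a function of $\chi$. An additive real function on a subsemigroup of $\mathbb Z^r$ is the restriction of a linear function, so $J$ is a multiple of $\chi$. The converse follows from Theorem 1.3. ∎

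*Proof of Theorem 1.5* Orient $Z$, and require all charts and all copied balls to preserve orientation. Lemmas 2.1 and 2.2 are unchanged.

In Lemma 2.3, the manifolds $M_0\sqcup M_0$ and $M_1\sqcup M_1$ have the same Pontryagin numbers, and their Stiefel–Whitney numbers vanish. By Wall's theorem [19], these numbers determine the oriented cobordism class. So there is an oriented cobordism between them. Its handles can be parametrized compatibly with the orientation, and the rest of that proof applies.

Proposition 2.4 follows as before. In Sect. 2.4 we report the oriented tangent plane, which is determined in each chart by the standard orientation. This proves the oriented version of Theorem 1.1.

For the upper bound, a Pontryagin number is the integral of a polynomial in the forms $\operatorname{tr}\Omega^{2j}$, evaluated on the unit tangent $d$-vector $\omega_x$ [17, Appendix C]. This density is a linear combination of complete contractions of $S^{\otimes d}\otimes\omega_x$. Use it in place of $e(S)$ in Sect. 2.5, allowing $H$ to depend on $\omega_{x_0}$. All the estimates are unchanged, and the corollaries follow as above. ∎

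## 3 Remarks

(1) Weinberger [20] suggests checking whether a data set is a "foam", that is, whether its Betti numbers per unit volume are large. A large Euler characteristic certifies this, and Theorem 1.3 detects it from a sparse sample. Corollary 1.2 shows that a foam with the Euler characteristic of a sphere can be made to look like a sphere.

(2) The volume factor $C_\delta$ in our construction grows as $\delta\to0$. We therefore do not exclude estimating normalized Betti numbers to accuracy $\epsilon$ from $W^{1-\delta(\epsilon)}$ samples. Corollary 1.4 shows that, in high ambient dimension, no single positive exponent can serve for all $\epsilon$.

(3) The lower bounds persist if independent noise with a fixed law is added to the sample points, since this cannot increase total variation distance. They also persist if each point is reported with its second fundamental form. That too depends only on the columns of $G$ belonging to the footprints that contain the point.

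(4) Proposition 2.4 has a linear bound, although it uses no quantitative cobordism theorem such as that of [5]. Cobordism is needed only to show that a certain vector lies in the lattice $\Lambda$. Finite generation of $\Lambda$ then supplies the bound.

(5) Several questions remain. In a fixed ambient dimension, our construction loses a factor $V^{C/k}$ in volume, and it says nothing about small codimension. We have not optimized $\delta_d$. We also do not determine the smallest difference of Euler characteristics that can be detected with a power saving.

## References

1. S. Balakrishnan, A. Rinaldo, D. Sheehy, A. Singh, L. Wasserman, Minimax rates for homology inference. arXiv:1112.5627 (2011).
2. S. Balakrishnan, A. Rinaldo, A. Singh, L. Wasserman, Tight lower bounds for homology inference. arXiv:1307.7666 (2013).
3. R. Baraniuk, M. Wakin, Random projections of smooth manifolds, *Found. Comput. Math.* **9**, 51–77 (2009).
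4. C. Borgs, J. Chayes, J. Kahn, L. Lovász, Left and right convergence of graphs with bounded degree, *Random Struct. Algorithms* **42**, 1–28 (2013).
5. G. Chambers, D. Dotterrer, F. Manin, S. Weinberger, Quantitative null-cobordism, *J. Am. Math. Soc.* **31**, 1165–1203 (2018).
6. G. Elek, Betti numbers are testable. arXiv:0907.5302 (2009).
7. H. Federer, Curvature measures, *Trans. Am. Math. Soc.* **93**, 418–491 (1959).
8. C. Fefferman, S. Mitter, H. Narayanan, Testing the manifold hypothesis, *J. Am. Math. Soc.* **29**, 983–1049 (2016).
9. S. Friedli, Y. Velenik, *Statistical Mechanics of Lattice Systems* (Cambridge University Press, Cambridge, 2017).
10. A. Gaifullin, The construction of combinatorial manifolds with prescribed sets of links of vertices, *Izv. Math.* **72**, 845–899 (2008).
11. P. Gilkey, *Invariance Theory, the Heat Equation, and the Atiyah–Singer Index Theorem*, 2nd edn. (CRC Press, Boca Raton, 1995).
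12. M. Gromov, L. Guth, Generalizations of the Kolmogorov–Barzdin embedding estimates, *Duke Math. J.* **161**, 2549–2603 (2012).
13. U. Karras, M. Kreck, W. Neumann, E. Ossa, *Cutting and Pasting of Manifolds; SK-Groups* (Publish or Perish, Boston, 1973).
14. J. Klusowski, Y. Wu, Estimating the number of connected components in a graph via subgraph sampling, *Bernoulli* **26**, 1635–1664 (2020).
15. R. Kotecký, D. Preiss, Cluster expansion for abstract polymer models, *Commun. Math. Phys.* **103**, 491–498 (1986).
16. N. Levitt, The Euler characteristic is the unique locally determined numerical homotopy invariant of finite complexes, *Discrete Comput. Geom.* **7**, 59–67 (1992).
17. J. Milnor, J. Stasheff, *Characteristic Classes* (Princeton University Press, Princeton, 1974).
18. P. Niyogi, S. Smale, S. Weinberger, Finding the homology of submanifolds with high confidence from random samples, *Discrete Comput. Geom.* **39**, 419–441 (2008).
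19. C.T.C. Wall, Determination of the cobordism ring, *Ann. Math.* **72**, 292–311 (1960).
20. S. Weinberger, The complexity of some topological inference problems, *Found. Comput. Math.* (2013). DOI 10.1007/s10208-013-9152-1.
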